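\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pin}{in}
\DeclareMathOperator{\pout}{out}

\begin{document}
\title{On the undecidability of identifiability for Dirichlet mixture models with piecewise linear parameter constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
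\maketitle

\begin{abstract}
We ask for which parameter sets $\Theta$ the finite mixtures of Dirichlet distributions on $J$ categories, with atoms in $\Theta$ and any number of components, are identifiable. For convex $\Theta$, we show that identifiability fails exactly when $\Theta$ contains a point together with its $J$ unit shifts. We then prove that, for each fixed $J\ge3$, no algorithm answers the question for finite unions of rational polyhedra, even when the union is open and connected: non-identifiability is equivalent to the halting problem. There is also one fixed identifiable model for which it is undecidable whether admitting a single further Dirichlet distribution destroys identifiability. For bounded unions and fixed $J\ge3$ the problem is PSPACE-complete, and for arbitrary unions it becomes decidable once the number of components is bounded in advance. The undecidability extends to generalized Dirichlet, Beta-Liouville and inverted Beta-Liouville mixtures. It also extends to Dirichlet-multinomial mixtures observed at all total counts, and to latent Dirichlet allocation mixtures with fixed independent topics observed at all document lengths.
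\end{abstract}

\section{Introduction}\label{sec:intro}

Finite mixtures of Dirichlet distributions are a standard tool for clustering observations that are vectors of proportions; see, e.g., \citet{bouguila2004} and \citet{pal2022}. They also appear as the latent layer of models for microbial counts \citep{holmes2012}. The clusters of a fitted model can be interpreted only if the mixture density determines the mixing measure. This property was studied by \citet{teicher1963} and, for exponential families, by \citet{bn1965}. \citet{ys1968} showed that it amounts to linear independence of the component distributions. Recent work on the corresponding question for infinite mixtures includes \citet{le2026}.

The full Dirichlet family does not have this property. The beta case goes back to \citet{ahmad1982}, and the general case is treated by \citet{ng2026}. The latter authors restore identifiability by fixing the total concentration, by confining all but one of the parameters to short intervals, or by allowing fewer components than categories. Their work raises the problem of describing all the parameter restrictions under which Dirichlet mixtures are identifiable. We solve this problem for convex restrictions. We then prove that, with three or more categories, it has no algorithmic solution for piecewise linear ones.

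Our notation follows \citet{ng2026}. For $J\ge2$, let $\Delta_{J-1}^{\circ}$ be the set of $x\in\R_{>0}^{J}$ whose coordinates sum to one. For $\alpha\in\R^{J}$, put $\alpha_{+}=\sum_{j}\alpha_{j}$ and $x^{\alpha}=\prod_{j}x_{j}^{\alpha_{j}}$. We write $e_{1},\dots,e_{J}$ for the standard basis and $\mathbf{1}$ for its sum. The Dirichlet density with parameter $\alpha\in\R_{>0}^{J}$ is
\[
f_{\alpha}(x)=\frac{\Gamma(\alpha_{+})}{\prod_{j=1}^{J}\Gamma(\alpha_{j})}\,x^{\alpha-\mathbf{1}},\qquad x\in\Delta_{J-1}^{\circ}.
\]
A finitely supported probability measure $G$ on $\Theta\subseteq\R_{>0}^{J}$ gives the mixture $m_{G}=\int f_{\alpha}\,dG(\alpha)$. Let $\F(\Theta)$ be the class of these mixtures, let $\F_{K}(\Theta)$ be the subclass in which $G$ has at most $K$ atoms, and let $\F=\F(\R_{>0}^{J})$.

\begin{defn}
The class $\F(\Theta)$, or $\F_{K}(\Theta)$, is \emph{identifiable} if $G\mapsto m_{G}$ is injective on the mixing measures that it allows. A set $\Theta\subseteq\R_{>0}^{J}$ is \emph{polyhedral} if it is a finite union of sets, each defined by finitely many strict or weak linear inequalities with rational coefficients. As the input to an algorithm, it is given by these inequalities, written in binary.
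\end{defn}

The non-identifiability of $\F$ follows from the shift identity
\begin{equation}\label{eq:shift}
f_{\alpha}=\sum_{j=1}^{J}\frac{\alpha_{j}}{\alpha_{+}}f_{\alpha+e_{j}};
\end{equation}
see \citet[Thm.~2]{ng2026}. We first show that this identity accounts for every failure on a convex set. If $\Theta$ is convex, then $\F(\Theta)$ is identifiable if and only if $\Theta$ contains no set of the form $\{\alpha,\alpha+e_{1},\dots,\alpha+e_{J}\}$ (Theorem~\ref{thm:convex}). For a single polyhedron, this is checked by a linear program.

Our main result, Theorem~\ref{thm:main}, is that no effective criterion covers finite unions of polyhedra. For each fixed $J\ge3$, it is undecidable whether $\F(\Theta)$ is identifiable for a given polyhedral set $\Theta$, even if $\Theta$ is open and connected. Moreover, for every recursively enumerable set $H\subseteq\N_{0}$, there are an open polyhedral set $\Theta_{H}$ and rational vectors $\alpha_{*},b_{*}$ such that $\F(\Theta_{H})$ is identifiable and
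\[
\F\bigl(\Theta_{H}\cup\{\alpha_{*}+2^{n}b_{*}\}\bigr)\text{ is not identifiable}\quad\Longleftrightarrow\quad n\in H.
\]
Thus the criterion of Yakowitz and Spragins cannot be made effective, even within a classical three-parameter exponential family. Undecidability requires both an unbounded parameter set and an unbounded number of components. For bounded polyhedral sets and fixed $J\ge3$, the problem is PSPACE-complete (Theorem~\ref{thm:pspace}). For $\F_{K}(\Theta)$ with $K$ given, it is decidable (Proposition~\ref{prop:K}).

Undecidability is known for some other problems in probability, such as implication between conditional independence statements \citep{li2023}. We know of no earlier such result for the identifiability of finite mixtures. The closest in form is the undecidability of the existence of polynomial solutions to linear partial differential and difference equations with polynomial coefficients, which comes from Hilbert's tenth problem; see \citet{ap2012}. In our problem the equation is fixed and has constant coefficients. The input consists only of linear inequalities, whose theory is decidable over both $\R$ and $\Z$.

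The proofs begin by turning linear relations among Dirichlet densities into multiples of $1-x_{1}-\dots-x_{J}$ with prescribed support. Such multiples have been studied through the support of the quotient in CR geometry \citep{dkr2003,lp2011} and in algebraic statistics \citep{bm2022}. We lay out the configuration graph of a two-counter machine \citep{minsky1967} as a network of lattice segments in $\Z^{3}$, along which repeated use of \eqref{eq:shift} carries a signal. Encoding computations in periodic graphs is a familiar device; see, e.g., \citet{wanke1993}. Two further steps are needed here. First, the network is placed along a slightly tilted plane, so that finitely many linear inequalities describe it. Second, we show that it supports no relations besides the intended ones. The second step uses a gap argument of the kind developed for lacunary polynomials by \citet{lenstra1999} and \citet{cgkps2013}.

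Section~\ref{sec:convex} describes the linear relations and treats convex sets. Section~\ref{sec:sim} contains the simulation. Section~\ref{sec:undec} proves the results on decidability and complexity, and Section~\ref{sec:impl} draws consequences, including those for related mixture models.

\section{Convex restrictions of $\F$}\label{sec:convex}

Write $\sigma=x_{1}+\dots+x_{J}$. For a real Laurent polynomial $q=\sum_{z\in\Z^{J}}q(z)x^{z}$, let $\supp q$ be the finite set on which $q(z)\ne0$. The coefficient of $x^{y}$ in $(1-\sigma)q$ is
\begin{equation}\label{eq:coef}
q(y)-\sum_{j=1}^{J}q(y-e_{j}).
\end{equation}
We call $S\subseteq\Z^{J}$ \emph{dependent} if $\supp((1-\sigma)q)\subseteq S$ for some $q\neq0$, and \emph{independent} otherwise. These properties are invariant under translation. For $r\in\R^{J}$, put
\[
\Theta[r]=\{z\in\Z^{J}:r+z\in\Theta\}.
\]
Part~(i) of the next lemma is due to \citet[Lem.~16]{ng2026}; we include a short proof.

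\begin{lem}\label{lem:rel}
(i) A finite linear relation among Dirichlet densities remains valid when it is restricted to the parameters in one congruence class modulo $\Z^{J}$.

(ii) The class $\F(\Theta)$ fails to be identifiable if and only if $\Theta[r]$ is dependent for some $r\in\R^{J}$.
\end{lem}

\begin{proof}
After absorbing the positive normalizing constants and multiplying by $x^{\mathbf{1}}$, a relation reads $\sum_{k}c_{k}x^{\alpha^{(k)}}=0$ on $\Delta_{J-1}^{\circ}$. Continue it analytically in the complex hyperplane $\sigma=1$, along a loop that winds once around $x_{j}=0$ and around no other coordinate hyperplane. This multiplies the $k$th term by $\exp(2\pi\mathrm{i}\alpha_{j}^{(k)})$. Composing such loops gives
\[
\sum_{k}\mathrm{e}^{2\pi\mathrm{i}\langle n,\alpha^{(k)}\rangle}c_{k}x^{\alpha^{(k)}}=0\qquad\text{for all }n\in\Z^{J}.
\]
Distinct characters of $\Z^{J}$ are linearly independent, which proves (i).

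Two different mixing measures with the same mixture give a nontrivial relation. Conversely, integrating a nontrivial relation shows that its positive and negative parts have the same mass, so they can be normalized to two such measures. By (i), non-identifiability therefore means that a nonzero Laurent polynomial supported in some $\Theta[r]$ vanishes on $\Delta_{J-1}^{\circ}$. The Laurent polynomials that vanish there are exactly the multiples of $1-\sigma$.
\end{proof}

The Newton polytope of a product is the Minkowski sum of the Newton polytopes of its factors \citep{ostrowski1975}. Hence, for $q\ne0$,
\begin{equation}\label{eq:newton}
\conv\supp((1-\sigma)q)=\conv\supp q+\conv\{0,e_{1},\dots,e_{J}\}.
\end{equation}

\begin{thm}\label{thm:convex}
Let $J\ge2$ and let $\Theta\subseteq\R_{>0}^{J}$ be convex. Then $\F(\Theta)$ is identifiable if and only if there is no $\alpha$ with $\{\alpha,\alpha+e_{1},\dots,\alpha+e_{J}\}\subseteq\Theta$.
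\end{thm}

\begin{proof}
If such an $\alpha$ exists, then \eqref{eq:shift} gives non-identifiability. Conversely, suppose that $\supp((1-\sigma)q)\subseteq\Theta[r]$ with $q\neq0$, and take $z\in\supp q$. By \eqref{eq:newton} and convexity, $\Theta$ contains $r+z$ and all the points $r+z+e_{j}$.
\end{proof}

\begin{rem}
It suffices, for example, to confine either $\alpha_{+}$ or one coordinate $\alpha_{j}$ to a half-open interval of length one. This covers the identifiable regions of \citet[Thms.~7 and~12]{ng2026}. Convexity cannot be omitted. For $A>0$, the set on which $\alpha_{+}\in\{A,A+2\}$ contains no unit shifts, but two rounds of \eqref{eq:shift} give a relation on it.
\end{rem}

\section{Restrictions of $\F$ that simulate machines}\label{sec:sim}

Throughout this section, $J=3$. We express acceptance by a machine as a linear system, realize that system by a subset of $\Z^{3}$, and then pass to an open polyhedral set.

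\subsection{Two-counter machines}

A \emph{box} is a product of two intervals of integers, which may be unbounded.

\begin{defn}\label{def:machine}
A \emph{machine} consists of finitely many states, one of which is accepting, a box $M\subseteq\N_{0}^{2}$ of counter values, and finitely many rules. A \emph{configuration} is a pair $(k,m)$, where $k$ is a state and $m\in M$. A \emph{rule} is a tuple $(k,k',\delta,X)$, where $k$ is a non-accepting state, $k'$ is a state, $\delta\in\{-1,0,1\}^{2}$, and $X$ is a box with $X\cup(X+\delta)\subseteq M$. For each $m\in X$, the rule gives an \emph{arc} from $(k,m)$ to $(k',m+\delta)$. We require that each configuration has at most one outgoing arc, and that there is no directed cycle, including cycles of length one. A configuration is \emph{accepted} if following the arcs from it leads to the accepting state.
\end{defn}

The absence of cycles is required of all configurations, whether or not they are reachable from an input. A clock ensures this.

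\begin{lem}\label{lem:minsky}
For every recursively enumerable $H\subseteq\N_{0}$, there is a machine with $M=\N_{0}^{2}$ and a non-accepting state $1$ such that $(1,(2^{n},0))$ is accepted if and only if $n\in H$.
\end{lem}

\begin{proof}
Take a register program that, started with $n$ in its first register and zero in the others, halts exactly when $n\in H$. We use the simulation of \citet[Ch.~14]{minsky1967}. Register contents $n_{1},n_{2},\dots$ are stored as $m_{1}=2^{n_{1}}3^{n_{2}}\cdots$, with $m_{2}=0$. An increment multiplies $m_{1}$ by the appropriate prime. A conditional decrement divides $m_{1}$ by that prime if possible, and otherwise restores it. Each operation is a finite sequence of loops and ends with $m_{2}=0$. Each loop decreases one of the counters, so it terminates from any counter values.

Give each instruction an entry state that can be left only when $m_{1}\ge1$ and $m_{2}=0$. Begin each instruction by multiplying $m_{1}$ by a fixed prime $p$ that is assigned to no register. Since the loops terminate, a directed cycle would have to visit an entry state. But the exponent of $p$ in $m_{1}$ increases between consecutive visits to entry states, so there is no cycle.
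\end{proof}

For a finitely supported real function $\omega$ on the arcs of a machine and a configuration $v$, let $\omega[v]$ be the sum of $\omega$ over the arcs that enter or leave $v$.

\begin{lem}\label{lem:flow}
(i) If $\omega[v]=0$ for every non-accepting configuration $v$, then $\omega=0$.

(ii) Let $v_{0}$ be non-accepting. There is an $\omega\neq0$ with $\omega[v]=0$ for every non-accepting $v\ne v_{0}$ if and only if $v_{0}$ is accepted.
\end{lem}

\begin{proof}
Since out-degrees are at most one, an undirected cycle would be a directed one. The graph is therefore a forest. An undirected path that ends at an accepting configuration is directed towards that end, by induction backwards along the path. In particular, no path joins two accepting configurations.

If $\omega\ne0$, a component of its support is a finite tree with at least two leaves. We have $\omega[v]\ne0$ at each leaf $v$, and at most one leaf is accepting. This proves (i). Under the hypothesis in (ii), it shows that the leaves are $v_{0}$ and an accepting configuration, so $v_{0}$ is accepted. Conversely, if $v_{0}$ is accepted, let $\omega$ alternate between $1$ and $-1$ along its run.
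\end{proof}

\subsection{The network $U$}

Fix a machine. Number its states and its rules by integers in $\{1,\dots,s\}$, and put
\[
D=1000,\qquad L=20sD+1,
\]
\[
b_{1}=(L,D,0),\qquad b_{2}=(D,L,1),\qquad b_{3}=(20s,1,0).
\]
These three vectors have determinant $-1$, so they form a basis of $\Z^{3}$. For $m\in\Z^{2}$, write $o(m)=m_{1}b_{1}+m_{2}b_{2}$. We use three kinds of lattice segments.

If the arc $\gamma$ comes from rule number $i$ at counter value $m$, its \emph{row} is
\[
R_{\gamma}=\{o(m)+(t,\,5iD,\,0):t\in\Z,\ -2L\le t\le2L\}.
\]
The \emph{column} of a configuration $v=(k,m')$ is
\[
C_{v}=\{o(m')+(5kD,\,t,\,6):t\in\Z,\ -2L\le t\le2L\}.
\]
Suppose that $v$ is one of the two ends of $\gamma$, so that $\|m-m'\|_{\infty}\le1$. The projections of $R_{\gamma}$ and $C_{v}$ to the first two coordinates then cross. On both segments, the crossing occurs at a parameter with
\begin{equation}\label{eq:attach}
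|t|\le L+D+5sD<3L/2.
\end{equation}
The \emph{post} of $(\gamma,v)$ is the lattice segment in direction $e_{3}$ that joins the two segments there. It runs from its \emph{foot} on $R_{\gamma}$ to its \emph{head} on $C_{v}$, and has length $5$, $6$ or $7$.

Let $U$ be the union of all rows, columns and posts. Let $U^{+}$ be obtained from $U$ by extending every row and column to $t=-2L-1$. We say that $\gamma$ \emph{owns} the points of its extended row and of its posts, and that $v$ owns the points of its extended column and of its posts. Two points $z,z'$ are \emph{close} if
\[
|z_{1}-z'_{1}|\le100\qquad\text{and}\qquad|z_{+}-z'_{+}|\le100.
\]

\begin{lem}\label{lem:sep}
Let $z,z'\in U^{+}$ be close. Then:

(i) $|z_{3}-z'_{3}|\le12$;

(ii) $z$ and $z'$ are not owned by two different arcs, nor by two different configurations;

(iii) if $z$ is on an extended row and $z'$ is on an extended column, then $z'_{3}\ge z_{3}+2$.
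\end{lem}

\begin{proof}
A point whose owner has counter value $m$ is of the form $o(m)+(t_{1},t_{2},t_{3})$, with $|t_{1}|,|t_{2}|\le2L+1$ and $-1\le t_{3}\le7$. Choose any owners of $z$ and $z'$, with counter values $m$ and $m'$, and set $d=m-m'$. Comparing the first coordinates, and then the sums of the other two, gives
\[
|Ld_{1}+Dd_{2}|\le4L+102,\qquad|Dd_{1}+(L+1)d_{2}|\le4L+210.
\]
Hence $(L-D)\|d\|_{\infty}\le4L+210<5(L-D)$, so $\|d\|_{\infty}\le4$. The third coordinate of $o(d)$ is $d_{2}$, and (i) and (iii) follow.

By (i), $|z_{2}-z'_{2}|\le212<D$. If the two owners are arcs with rule numbers $i$ and $i'$, then
\[
z_{2}-z'_{2}=Ld_{2}+D\bigl(d_{1}+5(i-i')\bigr),\qquad|d_{1}+5(i-i')|<5s.
\]
This forces first $d_{2}=0$ and then $d_{1}+5(i-i')=0$. As $|d_{1}|\le4$, we obtain $d=0$ and $i=i'$. If the owners are configurations with states $k$ and $k'$, the same argument applies to $z_{1}-z'_{1}=Ld_{1}+D(d_{2}+5(k-k'))$.
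\end{proof}

A post is determined by its two owners. Lemma~\ref{lem:sep} thus shows that two different segments come within $\ell^{\infty}$-distance one only when they are a post and the row or column to which it is attached. Together with \eqref{eq:attach}, this gives two facts.
\begin{itemize}
\item[(A)] Segments meet only at feet and heads. If $z$ and $z+e_{j}$ both lie in $U$, they are consecutive points of one segment.
\item[(B)] If $z$ has parameter $|t|\ge2L$ on an extended row or column, then every point of $U^{+}$ within $\ell^{\infty}$-distance one of $z$ lies on that same row or column.
\end{itemize}

We next show that a relation supported on $U$ and its unit shifts is a combination of shift identities based in $U$. The argument treats one total degree at a time. Let $E=\{e_{1},e_{2},e_{3}\}$, and let $Z\subseteq\Z^{3}$ be a finite set on which $z_{+}$ has a constant value $n$. Call $Z$ \emph{tight} if, for every Laurent polynomial $g$,
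\[
\supp(\sigma g)\subseteq Z+E\quad\Longrightarrow\quad\supp g\subseteq Z.
\]

\begin{lem}\label{lem:gap}
(i) Let $Z$ be the disjoint union of nonempty tight sets $Y$ and $Y'$. Let $u$ be the coordinatewise minimum of $Y$, and put $d(Y)=n-u_{+}$. If there is a $j$ such that $z_{j}\ge u_{j}+d(Y)+2$ for all $z\in Y'$, then $Z$ is tight.

(ii) If $Z$ has at most two points, then it is tight.
\end{lem}

\begin{proof}
For (i), write $\sigma g=P+P'$, with $P$ supported in $Y+E$ and $P'$ supported in $Y'+E$. Then $P=x^{u}Q$, where $Q$ is a homogeneous polynomial of degree $d(Y)+1$. Set $x_{j}=t$, and set the other two variables equal to $1$ and $-1-t$. On this line $\sigma=0$, so $Q=-x^{-u}P'$ vanishes at $t=0$ to order at least $d(Y)+2$. This exceeds its degree, so $Q$ vanishes on the whole line. By homogeneity, $\sigma$ divides $Q$. It therefore divides both $P$ and $P'$, and the tightness of $Y$ and $Y'$ gives $\supp g\subseteq Z$.

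For (ii), the empty set is clearly tight. A singleton is tight because a linear form divisible by $\sigma$ is a constant multiple of $\sigma$. If two points differ by at least two in some coordinate, then (i) applies with $Y$ the point that is smaller in that coordinate. Otherwise $Z=\{u+e_{i},u+e_{j}\}$ for some $u$ and $i\neq j$. Let $k$ be the third index. Then $x^{-u}\sigma g$ is a quadratic form with no $x_{k}^{2}$ term, so $x^{-u}g$ is a linear form with no $x_{k}$ term.
\end{proof}

\begin{lem}\label{lem:layer}
For every $n\in\Z$, every finite subset $Z$ of $U^{+}\cap\{z:z_{+}=n\}$ is tight.
\end{lem}

\begin{proof}
Suppose first that the points of $Z$ are pairwise close. By Lemma~\ref{lem:sep}(ii), they lie on at most one extended row, one extended column, and the post joining these. Each segment meets the plane $z_{+}=n$ at most once, so $|Z|\le3$. By Lemma~\ref{lem:gap}(ii), only $|Z|=3$ needs attention. After translating the foot of the post to the origin, we then have
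\[
Z=\{(t,0,0),\ (0,0,t),\ (0,t-\ell,\ell)\},\qquad0<t<\ell,
\]
where $\ell\ge5$ is the length of the post. If $\ell-t\ge2$, apply Lemma~\ref{lem:gap}(i) with $Y$ the last point and $j=2$. Otherwise $t\ge2$, and we apply it with $Y$ the first point and $j=3$. In both cases $Z$ is tight.

For general $Z$ we use induction on $|Z|$, and may assume $|Z|\ge3$. List the points as $z^{(1)},z^{(2)},\dots$ in nondecreasing order of first coordinate. Put $w_{k}=z_{1}^{(k)}-z_{1}^{(1)}$ and $Y_{k}=\{z^{(1)},\dots,z^{(k)}\}$. If $w_{k}\le100$, the points of $Y_{k}$ are pairwise close, so $k\le3$ and $Y_{k}$ is tight. In that case their third coordinates differ by at most $12$, and their second coordinates by at most $w_{k}+12$. With $u$ the coordinatewise minimum of $Y_{k}$, we get
\[
d(Y_{k})=\sum_{j=1}^{3}\bigl(z_{j}^{(1)}-u_{j}\bigr)\le w_{k}+24.
\]
We now apply Lemma~\ref{lem:gap}(i) with $j=1$, using the induction hypothesis for $Y'$. If $w_{2}\ge2$, take $Y=Y_{1}$. If $w_{2}\le1$ and $w_{3}\ge27$, take $Y=Y_{2}$. In the remaining case, $w_{3}\le26$ and $d(Y_{3})\le50$. Then either $Z=Y_{3}$, which is tight, or $w_{4}>100$ and we take $Y=Y_{3}$.
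\end{proof}

\begin{prop}\label{prop:nofill}
If $\supp((1-\sigma)q)\subseteq U\cup(U+E)$, then $\supp q\subseteq U$.
\end{prop}

\begin{proof}
Deleting the terms of $q$ with exponents in $U$ preserves the hypothesis. We may thus assume that $\supp q$ is disjoint from $U$, and must show that $q=0$. Suppose not, and let $g$ be the homogeneous part of $q$ of largest total degree. Then $-\sigma g$ is the corresponding part of $(1-\sigma)q$, so
\[
\supp(\sigma g)\subseteq U\cup(U+E)\subseteq U^{+}+E.
\]
Lemma~\ref{lem:layer} gives $\supp g\subseteq U^{+}\setminus U$. Take $z\in\supp g$. By (B), none of $z+e_{3}$, $z+e_{3}-e_{1}$ and $z+e_{3}-e_{2}$ lies in $U^{+}$. Hence $z+e_{3}\notin U\cup(U+E)$, while its coefficient in $\sigma g$ is $g(z)\neq0$. This is a contradiction.
\end{proof}

\subsection{The class $\F(\Theta(S))$}

Let $\pin(\gamma)$ be the first point of $R_{\gamma}$. Let $\pout(v)$ be the last point of $C_{v}$ plus $e_{2}$. By (B), $\pout(v)$ lies outside $U$, and the last point of $C_{v}$ is the only point of $U$ in $\pout(v)-E$. Define
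\[
S=\{\pin(\gamma):\gamma\text{ an arc}\}\ \cup\ \Bigl((U+E)\setminus\bigl(U\cup\{\pout(v):v\text{ non-accepting}\}\bigr)\Bigr).
\]

\begin{prop}\label{prop:sim}
The set $S$ is independent. For a non-accepting configuration $v_{0}$, the set $S\cup\{\pout(v_{0})\}$ is dependent if and only if $v_{0}$ is accepted.
\end{prop}

\begin{proof}
Both sets lie in $U\cup(U+E)$. By Proposition~\ref{prop:nofill}, we need only consider $q$ supported in $U$. For such $q$, the product $(1-\sigma)q$ is supported in $S$ exactly when \eqref{eq:coef} vanishes at every point of $U$ other than the points $\pin(\gamma)$, and at $\pout(v)$ for every non-accepting $v$.

Put $\omega(\gamma)=q(\pin(\gamma))$. By (A), the equations on $U$ say the following. The coefficient $q$ equals $\omega(\gamma)$ on all of $R_{\gamma}$, and on the two posts of $\gamma$ below their heads. Along $C_{v}$ it starts at zero and changes only at heads, increasing by $\omega(\gamma)$ at the head of the post of $(\gamma,v)$. Thus $q\mapsto\omega$ is a linear bijection from the finitely supported solutions of these equations onto the finitely supported functions on arcs. At $y=\pout(v)$, the value of \eqref{eq:coef} is $-\omega[v]$. Adding $\pout(v_{0})$ to $S$ removes just the equation $\omega[v_{0}]=0$. Both assertions now follow from Lemma~\ref{lem:flow}.
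\end{proof}

A \emph{plate} is a set $\{o(m)+cb_{3}:m\in X\}$, where $X$ is a box and $c\in\Z$. Since $b_{1},b_{2},b_{3}$ form a basis of $\Z^{3}$, integer translates of plates are plates. The rows and posts that come from one rule form a union of $O(L)$ plates, as do the columns that come from one state. A difference of two finite unions of plates is again such a union: for each $c$, cut both axes at all the interval endpoints that occur. Hence $S$ is a finite union of plates, and this union can be computed from the machine in polynomial time.

Let $S'$ denote either $S$ or $S\cup\{\pout(v_{0})\}$, written as a finite union of plates $P$. Define the open polyhedral set
\[
\Theta(S')=\bigcup_{P}\Bigl(4L\mathbf{1}+\conv P+\bigl\{t_{1}b_{1}+t_{2}b_{2}+t_{3}b_{3}:|t_{1}|,|t_{2}|,|t_{3}|<\tfrac14\bigr\}\Bigr).
\]
We call the terms of this union its \emph{pieces}. Every coordinate of a point of $S'$ is at least $-2L$, so $\Theta(S')\subseteq(L,\infty)^{3}$.

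\begin{lem}\label{lem:thick}
We have $\Theta(S')[0]=4L\mathbf{1}+S'$, and every $\Theta(S')[r]$ is contained in a translate of $S'$. Consequently, $\F(\Theta(S'))$ is identifiable if and only if $S'$ is independent.
\end{lem}

\begin{proof}
Use coordinates in the basis $b_{1},b_{2},b_{3}$. Changing $r$ by an integer vector, we may assume that its coordinates lie in $[-1/2,1/2)$. If $r+z$ lies in the piece of a plate $P$, then each coordinate of $z-4L\mathbf{1}$ is an integer at distance less than $3/4$ from the corresponding interval of $P$. Hence $z-4L\mathbf{1}\in P$. For $r=0$ the reverse inclusion is clear. The last assertion follows from Lemma~\ref{lem:rel}(ii).
\end{proof}

\section{Deciding the identifiability of $\F(\Theta)$}\label{sec:undec}

Two further lemmas make the parameter set connected and raise its dimension.

\begin{lem}\label{lem:connect}
For each set $\Theta=\Theta(S')$ constructed above, one can compute a connected open polyhedral set $\Theta'\subseteq\R_{>0}^{3}$ such that $\F(\Theta')$ is identifiable if and only if $\F(\Theta)$ is.
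\end{lem}

\begin{proof}
The coefficient of $b_{3}$ in $\alpha$ is $h(\alpha)=-D\alpha_{1}+L\alpha_{2}-(L^{2}-D^{2})\alpha_{3}$. It is an integer on $\Z^{3}$, and $\dist(h,\Z)<1/4$ on $\Theta$. Let
\[
O=\Theta\cup\{\alpha\in\R_{>0}^{3}:\dist(h(\alpha),\Z)\ge1/4\text{ or }\alpha_{1}<L\}.
\]
Starting in a piece and moving in direction $b_{3}$, we stay in the interior of $O$ and enter a layer $\{\alpha\in\R_{>0}^{3}:c+1/4<h(\alpha)<c+3/4\}$ with $c\in\Z$. Each such layer is convex. It meets the convex set $\{\alpha\in\R_{>0}^{3}:\alpha_{1}<L\}$, because $h$ takes every real value there. Hence some polygonal path in the interior of $O$ visits every piece.

We perturb the vertices so that no two points of the path differ by a nonzero $z\in\Z^{3}$. For edges $I$ and $I'$, the condition $I\cap(I'+z)\ne\varnothing$ forces a nontrivial polynomial equation in the vertices: the two segments are coplanar if $I\neq I'$, and $I$ is parallel to $z$ if $I=I'$. Only finitely many $z$ are relevant, so a suitable perturbation exists, with rational vertices. Add a small open rational cube to the path. By compactness, we obtain a bounded, connected, open polyhedral set $T\subseteq O$ that meets every piece and contains at most one point of each class modulo $\Z^{3}$. These properties can be checked by finitely many linear programs, so $T$ can be found by searching over rational paths and cube sizes. Put $\Theta'=\Theta\cup T$.

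Consider a relation on $\Theta'$ within one congruence class. At most one of its parameters, say $\alpha$, lies outside $\Theta$. If $\dist(h(\alpha),\Z)\ge1/4$, the class misses $\Theta$, so $\alpha$ is the only parameter and its coefficient is zero. Otherwise $\alpha_{1}<L$, so $\alpha$ has strictly the smallest first coordinate. Divide the relation by $f_{\alpha}$ and let $x\to(0,1/2,1/2)$. The coefficient of $f_{\alpha}$ is again zero. By Lemma~\ref{lem:rel}(i), $\Theta'$ and $\Theta$ carry the same relations.
\end{proof}

\begin{lem}\label{lem:lift}
For $\Theta\subseteq\R_{>0}^{J}$, let
\[
\Theta^{\uparrow}=\bigl(\Theta\times(0,2)\bigr)\cup\bigl(\R_{>0}^{J}\times(1,2)\bigr)\subseteq\R_{>0}^{J+1}.
\]
Then $\F(\Theta^{\uparrow})$ is identifiable if and only if $\F(\Theta)$ is. For $\alpha\in\R_{>0}^{J}$, the same equivalence holds between $\Theta^{\uparrow}\cup\{(\alpha,1/2)\}$ and $\Theta\cup\{\alpha\}$. In the first equivalence, the factor $\R_{>0}^{J}$ may be replaced by any cube $(0,N)^{J}$ that contains $\Theta$.
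\end{lem}

\begin{proof}
On $\Delta_{J}^{\circ}$, the variables $x_{1},\dots,x_{J}$ range over an open set, and $x_{J+1}=1-\sigma$ with $\sigma=x_{1}+\dots+x_{J}$. Consider the congruence class of $(r,\rho)$, where $0<\rho\le1$. If $\rho=1$, the last parameter takes only one value in this class, and there is no nontrivial relation. If $\rho<1$, it takes the values $\rho$ and $\rho+1$. A relation is then an identity $P_{0}+(1-\sigma)P_{1}=0$ between Laurent polynomials in $J$ variables, with
\[
\supp P_{0}\subseteq\Theta[r],\qquad r+\supp P_{1}\subseteq\R_{>0}^{J}.
\]
By \eqref{eq:newton}, the second condition follows from the first, and this remains true with a cube containing $\Theta$ in place of $\R_{>0}^{J}$. So a nontrivial relation exists exactly when $\Theta[r]$ is dependent. Adding the point $(\alpha,1/2)$ replaces $\Theta$ by $\Theta\cup\{\alpha\}$ when $\rho=1/2$, and changes nothing else.
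\end{proof}

The set $\Theta^{\uparrow}$ is always connected, and it is open and polyhedral whenever $\Theta$ is. We can now prove the main result.

\begin{thm}\label{thm:main}
Fix $J\ge3$.

(i) For every recursively enumerable $H\subseteq\N_{0}$, there are an open polyhedral set $\Theta_{H}\subseteq\R_{>0}^{J}$ and rational vectors $\alpha_{*}\in\R_{>0}^{J}$ and $b_{*}\in\R_{\ge0}^{J}$ with the following properties. The class $\F(\Theta_{H})$ is identifiable, and for $n\in\N_{0}$ the class $\F(\Theta_{H}\cup\{\alpha_{*}+2^{n}b_{*}\})$ is identifiable if and only if $n\notin H$.

(ii) No algorithm decides whether $\F(\Theta)$ is identifiable, given a connected open polyhedral set $\Theta\subseteq\R_{>0}^{J}$. Non-identifiability is many-one equivalent to the halting problem, both for these sets and for all polyhedral sets.
\end{thm}

\begin{proof}
First let $J=3$. Construct $S$ from the machine of Lemma~\ref{lem:minsky}, and write $v_{n}=(1,(2^{n},0))$. Put
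\[
\Theta_{H}=\Theta(S),\qquad\alpha_{*}=4L\mathbf{1}+(5D,2L+1,6),\qquad b_{*}=b_{1}.
\]
Then $\alpha_{*}+2^{n}b_{*}=4L\mathbf{1}+\pout(v_{n})$. Adding this point to $\Theta_{H}$ affects only the congruence class $\Z^{3}$. Part~(i) follows from Proposition~\ref{prop:sim} and Lemmas~\ref{lem:rel} and~\ref{lem:thick}.

For (ii), let $H$ be the halting set. Given $n$, compute $\Theta(S\cup\{\pout(v_{n})\})$ and apply Lemma~\ref{lem:connect}. The resulting class is non-identifiable exactly when $n\in H$. Repeated use of Lemma~\ref{lem:lift} extends both this reduction and part~(i) to every $J\ge3$.

It remains to show that non-identifiability is recursively enumerable. The equations \eqref{eq:coef} have integer coefficients, so dependence of a set is always witnessed by a $q$ with integer coefficients. Enumerate all such $q\neq0$. For each, finitely many linear programs decide whether some translate of $\supp((1-\sigma)q)$ lies in $\Theta$. By Lemma~\ref{lem:rel}(ii), this search succeeds exactly when $\F(\Theta)$ is not identifiable.
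\end{proof}

Parameter spaces are often assumed to be bounded. The same construction determines the complexity of that case.

\begin{thm}\label{thm:pspace}
Fix $J\ge3$. Deciding whether $\F(\Theta)$ is identifiable, given a bounded polyhedral set $\Theta\subseteq\R_{>0}^{J}$, is PSPACE-complete. This remains true if $\Theta$ is required to be open.
\end{thm}

\begin{proof}
We first prove membership. There is an integer $N$ of polynomial bit length with $\Theta\subseteq(0,N)^{J}$. For $r\in[0,1)^{J}$, the set $\Theta[r]\subseteq\{0,\dots,N\}^{J}$ is determined by the signs at $r$ of finitely many affine functions, each of polynomial bit length. Every sign pattern that occurs is attained at a rational point of polynomial bit length; see \citet[Ch.~10]{schrijver1986}. We run through all such points $r$.

By \eqref{eq:newton}, a witness $q$ for $\Theta[r]$ is supported in $\{0,\dots,N\}^{J}$. Dependence is therefore a rank condition on the matrix of the linear forms \eqref{eq:coef}, for $y\in\{0,\dots,N+1\}^{J}\setminus\Theta[r]$. This matrix has exponential size, and its entries lie in $\{0,\pm1\}$ and are computable in polynomial time. Rank can be computed in space polylogarithmic in the size of the matrix \citep{mulmuley1987,borodin1977}. The whole test thus uses polynomial space.

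For hardness, fix a deterministic one-tape Turing machine with binary alphabet that decides a PSPACE-complete language in polynomial space. Given an input, form a word of $p$ bits, with $p$ polynomial in the input length, that holds the tape and a clock. The clock starts at zero, is stored with its least significant bit first, and is long enough not to overflow during the computation.

Consider an automaton that repeatedly removes the leftmost bit of the word and appends a bit on the right, so that $p$ steps make one sweep. Its control stores the state and head position of the Turing machine, the position within the sweep, a carry bit, and whether the Turing machine has moved in this sweep. It has polynomially many states. Each sweep performs one move of the Turing machine and adds one to the clock, the carry being reset at the start of the clock field. The automaton stops if the Turing machine halts or the clock overflows. Every complete sweep increases the clock, so no configuration of the automaton is periodic.

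We simulate the automaton with $M=\{0,\dots,2^{p}-1\}^{2}$, storing the word as the binary expansion of $m_{1}$. A step may begin only when $m_{2}=0$. The leading bit $\varepsilon$ is read by the box condition $m_{1}\ge2^{p-1}$. One loop lowers $m_{1}$ to $\varepsilon2^{p-1}$, incrementing $m_{2}$ twice for each decrement, and a second loop lowers $m_{1}$ to zero. The new bit is then added to $m_{2}$, and a third loop transfers $m_{2}$ to $m_{1}$. Each loop decreases a counter, so a directed cycle would give a periodic configuration of the automaton. We have therefore built, in polynomial time, a machine in the sense of Definition~\ref{def:machine}, with a non-accepting initial configuration $v_{0}$ that is accepted exactly when the input is.

Since $M$ is bounded, so is the open set $\Theta(S\cup\{\pout(v_{0})\})$. It is computable in polynomial time, and its mixture class is non-identifiable exactly when $v_{0}$ is accepted. As PSPACE is closed under complements, this proves hardness for $J=3$. The version of Lemma~\ref{lem:lift} with cubes gives every fixed $J>3$.
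\end{proof}

Finally, we bound the number of components instead of the parameters. We use the following weakened form of a theorem of \citet{bm1986}. Suppose that nonzero rational functions $\phi_{1},\dots,\phi_{k}\in\mathbb{C}(t)$ sum to zero, that no proper nonempty subsum vanishes, and that all their zeros and poles lie among $\nu$ points of the Riemann sphere. Then every ratio $\phi_{i}/\phi_{i'}$ has degree at most $\binom{k}{2}\nu$.

\begin{prop}\label{prop:K}
There is an algorithm that, given $J\ge2$, $K\ge1$ and a polyhedral set $\Theta\subseteq\R_{>0}^{J}$, decides whether $\F_{K}(\Theta)$ is identifiable.
\end{prop}

\begin{proof}
The class is non-identifiable exactly when $\Theta$ carries a nontrivial relation with at most $K$ coefficients of each sign. A minimal nonempty vanishing subsum has the same property, and it lies in one congruence class by Lemma~\ref{lem:rel}(i). It can therefore be written as $\sum_{z\in Z}c_{z}x^{z}=0$, with $Z\subseteq\Theta[r]$ and $|Z|\le2K$.

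Choose a point of $\Delta_{J-1}^{\circ}$ at which no proper nonempty subsum is zero. Through it, choose a line in the hyperplane $\sigma=1$ on which $x_{1},\dots,x_{J}$ are nonconstant and have distinct zeros. On this line, $x^{z-z'}$ has degree at least $\|z-z'\|_{\infty}$. The quoted theorem, with $\nu=J+1$, bounds the diameter of $Z$ by $\binom{2K}{2}(J+1)$. Up to translation, only finitely many sets $Z$ and sign patterns remain. For each, linear programming decides whether suitable coefficients exist and whether a translate of $Z$ lies in $\Theta$.
\end{proof}

\section{Implications}\label{sec:impl}

On a convex parameter set, Theorem~\ref{thm:convex} shows that any failure of identifiability is already visible with $J$ components. No comparable bound holds for polyhedral sets, and identifiability need not be provable when it holds.

\begin{cor}\label{cor:logic}
Fix $J\ge3$, and let $\Theta$ range over the connected open polyhedral subsets of $\R_{>0}^{J}$.

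(i) There is no computable function $K(\Theta)$ such that identifiability of $\F_{K(\Theta)}(\Theta)$ always implies that of $\F(\Theta)$.

(ii) If the axioms of ZFC are consistent, then there is a $\Theta$ for which $\F(\Theta)$ is identifiable, but this cannot be proved in ZFC.
\end{cor}

\begin{proof}
A function as in (i), combined with Proposition~\ref{prop:K}, would contradict Theorem~\ref{thm:main}(ii). For (ii), note that every non-identifiable instance has a finite rational certificate, and so is provably non-identifiable. By consistency, no such instance is provably identifiable. If every identifiable instance were provably so, then searching simultaneously for a certificate and for a proof of identifiability would decide the problem.
\end{proof}

We next turn to the related families considered by \citet[Sec.~5]{ng2026}, in the parametrizations used there. These are the generalized Dirichlet family \citep{cm1969}, the Beta-Liouville family \citep{fan2013}, and the inverted Beta-Liouville family \citep{hu2019}.

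\begin{prop}
Fix $J\ge3$. For each of these three families, it is undecidable whether the finite mixtures with parameters in a given polyhedral set are identifiable.
\end{prop}

\begin{proof}
As computed by \citet[Sec.~5]{ng2026}, $f_{\alpha}$ is the generalized Dirichlet density whose $j$th pair of parameters is $(\alpha_{j},\sum_{i>j}\alpha_{i})$. It is also the Beta-Liouville density with parameters
\[
\Bigl(\alpha_{1},\dots,\alpha_{J-1},\ \sum_{j<J}\alpha_{j},\ \alpha_{J}\Bigr).
\]
The inverted Beta-Liouville distribution with these parameters and unit scale is the image of the Dirichlet distribution under the bijection $x\mapsto(x_{j}/x_{J})_{j<J}$. In each case the map on parameters is injective and affine, with rational coefficients. It thus sends a polyhedral set $\Theta$, computably, to a polyhedral set whose mixture class is identifiable exactly when $\F(\Theta)$ is. Apply Theorem~\ref{thm:main}(ii).
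\end{proof}

In models for counts, the Dirichlet vector $x$ is not observed. Let $\beta$ be a fixed stochastic matrix with $J$ rows, and let $w=(w_{1},\dots,w_{n})$ be a word whose letters index the columns of $\beta$. Latent Dirichlet allocation \citep{blei2003} assigns to $w$ the probability
\[
P_{\alpha}(w)=\int\prod_{i=1}^{n}\Bigl(\sum_{j=1}^{J}x_{j}\beta_{j,w_{i}}\Bigr)f_{\alpha}(x)\,dx.
\]
When $\beta$ is the identity matrix, the letter counts are sufficient and have the Dirichlet-multinomial distribution.

\begin{prop}
Suppose that $\beta$ has rank $J$. Finite mixtures of the kernels $P_{\alpha}$, $\alpha\in\Theta$, are identifiable from words of all lengths if and only if $\F(\Theta)$ is identifiable. Hence Theorems~\ref{thm:convex}, \ref{thm:main} and~\ref{thm:pspace} hold for these mixtures, and in particular for Dirichlet-multinomial mixtures observed at all total counts.
\end{prop}

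\begin{proof}
By the rank assumption, the linear forms given by the columns of $\beta$ span all linear forms in $x$. Their products therefore span all polynomials. Two mixing measures $G$ and $G'$ thus give the same word probabilities exactly when $m_{G}$ and $m_{G'}$ have the same moments. Since the simplex is bounded, this is equivalent to $m_{G}=m_{G'}$.
\end{proof}

\begin{rem}
The parameter sets in Theorem~\ref{thm:main} are built for the purpose and have many pieces. The theorem rules out a general effective criterion, but leaves room for criteria covering special shapes, as Theorem~\ref{thm:convex} does. We do not know whether unions of two polyhedra admit one. The case $J=2$ of beta mixtures also remains open. Theorem~\ref{thm:convex} and Proposition~\ref{prop:K} apply to it, but our simulation uses two lattice directions for the counters and a third for the crossings.
\end{rem}

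\begin{thebibliography}{99}

\bibitem[Abramov and Petkov\v{s}ek(2012)]{ap2012}
S.~A. Abramov and M.~Petkov\v{s}ek.
\newblock On polynomial solutions of linear partial differential and ($q$-)difference equations.
\newblock In \emph{Computer Algebra in Scientific Computing}, LNCS 7442, pages 1--11. Springer, 2012.

\bibitem[Ahmad and Al-Hussaini(1982)]{ahmad1982}
K.~E. Ahmad and E.~K. Al-Hussaini.
\newblock Remarks on the non-identifiability of mixtures of distributions.
\newblock \emph{Annals of the Institute of Statistical Mathematics}, 34:543--544, 1982.

\bibitem[Barndorff-Nielsen(1965)]{bn1965}
O.~Barndorff-Nielsen.
\newblock Identifiability of mixtures of exponential families.
\newblock \emph{Journal of Mathematical Analysis and Applications}, 12:115--121, 1965.

\bibitem[Bik and Marigliano(2022)]{bm2022}
A.~Bik and O.~Marigliano.
\newblock Classifying one-dimensional discrete models with maximum likelihood degree one.
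\newblock arXiv:2205.09547, 2022.

\bibitem[Blei et~al.(2003)]{blei2003}
D.~M. Blei, A.~Y. Ng, and M.~I. Jordan.
\newblock Latent Dirichlet allocation.
\newblock \emph{Journal of Machine Learning Research}, 3:993--1022, 2003.

\bibitem[Borodin(1977)]{borodin1977}
A.~Borodin.
\newblock On relating time and space to size and depth.
\newblock \emph{SIAM Journal on Computing}, 6:733--744, 1977.

\bibitem[Bouguila et~al.(2004)]{bouguila2004}
N.~Bouguila, D.~Ziou, and J.~Vaillancourt.
\newblock Unsupervised learning of a finite mixture model based on the Dirichlet distribution and its application.
\newblock \emph{IEEE Transactions on Image Processing}, 13:1533--1543, 2004.

\bibitem[Brownawell and Masser(1986)]{bm1986}
W.~D. Brownawell and D.~W. Masser.
\newblock Vanishing sums in function fields.
\newblock \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 100:427--434, 1986.

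\bibitem[Chattopadhyay et~al.(2013)]{cgkps2013}
A.~Chattopadhyay, B.~Grenet, P.~Koiran, N.~Portier, and Y.~Strozecki.
\newblock Factoring bivariate lacunary polynomials without heights.
\newblock In \emph{Proceedings of ISSAC 2013}, pages 141--148. ACM, 2013.

\bibitem[Connor and Mosimann(1969)]{cm1969}
R.~J. Connor and J.~E. Mosimann.
\newblock Concepts of independence for proportions with a generalization of the Dirichlet distribution.
\newblock \emph{Journal of the American Statistical Association}, 64:194--206, 1969.

\bibitem[D'Angelo et~al.(2003)]{dkr2003}
J.~P. D'Angelo, \v{S}.~Kos, and E.~Riehl.
\newblock A sharp bound for the degree of proper monomial mappings between balls.
\newblock \emph{Journal of Geometric Analysis}, 13:581--593, 2003.

\bibitem[Fan and Bouguila(2013)]{fan2013}
W.~Fan and N.~Bouguila.
\newblock Learning finite Beta-Liouville mixture models via variational Bayes for proportional data clustering.
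\newblock In \emph{Proceedings of IJCAI 2013}, pages 1323--1329, 2013.

\bibitem[Holmes et~al.(2012)]{holmes2012}
I.~Holmes, K.~Harris, and C.~Quince.
\newblock Dirichlet multinomial mixtures: generative models for microbial metagenomics.
\newblock \emph{PLOS ONE}, 7:e30126, 2012.

\bibitem[Hu et~al.(2019)]{hu2019}
C.~Hu, W.~Fan, J.-X. Du, and N.~Bouguila.
\newblock A novel statistical approach for clustering positive data based on finite inverted Beta-Liouville mixture models.
\newblock \emph{Neurocomputing}, 333:110--123, 2019.

\bibitem[Le et~al.(2026)]{le2026}
D.~Le, N.~Bariletto, A.~Rinaldo, and N.~Ho.
\newblock Partial differential equation barriers to identifiability in infinite mixture models.
\newblock arXiv:2608.08597, 2026.

\bibitem[Lebl and Peters(2011)]{lp2011}
J.~Lebl and H.~Peters.
\newblock Polynomials constant on a hyperplane and CR maps of hyperquadrics.
\newblock \emph{Moscow Mathematical Journal}, 11:285--315, 2011.

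\bibitem[Lenstra(1999)]{lenstra1999}
H.~W. Lenstra, Jr.
\newblock Finding small degree factors of lacunary polynomials.
\newblock In \emph{Number Theory in Progress}, volume~1, pages 267--276. De Gruyter, 1999.

\bibitem[Li(2023)]{li2023}
C.~T. Li.
\newblock Undecidability of network coding, conditional information inequalities, and conditional independence implication.
\newblock \emph{IEEE Transactions on Information Theory}, 69:3493--3510, 2023.

\bibitem[Minsky(1967)]{minsky1967}
M.~L. Minsky.
\newblock \emph{Computation: Finite and Infinite Machines}.
\newblock Prentice-Hall, Englewood Cliffs, NJ, 1967.

\bibitem[Mulmuley(1987)]{mulmuley1987}
K.~Mulmuley.
\newblock A fast parallel algorithm to compute the rank of a matrix over an arbitrary field.
\newblock \emph{Combinatorica}, 7:101--104, 1987.

\bibitem[Nguyen and Gupta(2026)]{ng2026}
H.~D. Nguyen and M.~Gupta.
\newblock On the identifiability of Dirichlet mixture models.
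\newblock arXiv:2603.21914, 2026.

\bibitem[Ostrowski(1975)]{ostrowski1975}
A.~M. Ostrowski.
\newblock On multiplication and factorization of polynomials, I.
\newblock \emph{Aequationes Mathematicae}, 13:201--228, 1975.

\bibitem[Pal and Heumann(2022)]{pal2022}
S.~Pal and C.~Heumann.
\newblock Clustering compositional data using Dirichlet mixture model.
\newblock \emph{PLOS ONE}, 17:e0268438, 2022.

\bibitem[Schrijver(1986)]{schrijver1986}
A.~Schrijver.
\newblock \emph{Theory of Linear and Integer Programming}.
\newblock Wiley, Chichester, 1986.

\bibitem[Teicher(1963)]{teicher1963}
H.~Teicher.
\newblock Identifiability of finite mixtures.
\newblock \emph{Annals of Mathematical Statistics}, 34:1265--1269, 1963.

\bibitem[Wanke(1993)]{wanke1993}
E.~Wanke.
\newblock Paths and cycles in finite periodic graphs.
\newblock In \emph{Mathematical Foundations of Computer Science 1993}, LNCS 711, pages 751--760. Springer, 1993.

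\bibitem[Yakowitz and Spragins(1968)]{ys1968}
S.~J. Yakowitz and J.~D. Spragins.
\newblock On the identifiability of finite mixtures.
\newblock \emph{Annals of Mathematical Statistics}, 39:209--214, 1968.

\end{thebibliography}

\end{document}
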